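\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{Necessary and Sufficient Conditions for Stability of Singular Stochastic Markov Jump Systems of Arbitrary Index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\em Abstract-} Mean square stability is characterized for linear singular Markov jump systems with state-dependent noise, in continuous time and, for independent noise, in discrete time. The system may be rectangular, non-regular and of any index, and the noise may enter its algebraic equations. Stability is proved equivalent to a strict linear matrix inequality (LMI) in the original coefficients, in which a scalar parameter is fixed at any value above an explicit, system-dependent threshold. It is also equivalent to a parameter-free system of non-strict and strict LMIs of polynomial size, and to an eigenvalue condition. Mean square admissibility is equivalent to a rank equality together with a parameter-free strict LMI. In particular, the sufficient conditions of Zhao and Zhang are necessary under their rank assumption. For continuous-time systems with rational data, admissibility is decidable in polynomial time, while stability is polynomial-time equivalent to deciding the sign of an integer given by an arithmetic circuit.

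{\em Index Terms-} Singular stochastic systems; Markov jump systems; mean square stability; higher index; matrix inequalities.

\section{Introduction}

Singular systems describe dynamics subject to algebraic constraints, as found in circuits, constrained mechanics and economics \cite{Dai,XuLam}. When the structure of such a system changes at random, a common model is
\begin{equation}\label{eq:det}
E\dot x(t)=A_{r_t}x(t),
\end{equation}
where $r_t$ is a Markov chain. Necessary and sufficient LMI conditions are known for (\ref{eq:det}) to be regular, impulse free and stochastically stable \cite{XuLam,Xia,WuShiGao}. The discrete-time analogue was analyzed in \cite{Chavez} under a mode-to-mode regularity condition.

State-dependent noise leads to the It\^o equation
\begin{equation}\label{eq:intro}
E\,dx(t)=A_{r_t}x(t)\,dt+C_{r_t}x(t)\,dw(t).
\end{equation}
Now the drift, the diffusion and the jumps all impose constraints, and each constraint may generate further hidden ones. Sufficient conditions for mean square admissibility, with or without jumps, were given in \cite{HuangMao,GaoShi,ZZS,FengShi}. Our starting point is the work of Zhao and Zhang \cite{ZZ}. For square systems satisfying
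\begin{equation}\label{eq:rankass}
\rank[E\ \ C_i]=\rank E\qquad\mbox{for every mode } i,
\end{equation}
they obtained strict LMIs that are sufficient for admissibility, in both time domains. Assumption (\ref{eq:rankass}) keeps the noise out of the algebraic equations, and the LMIs force every pencil $(E,A_i)$ to be regular of index at most one.

Beyond this class, stability radii for certain higher index equations without switching were studied in \cite{Thuan}. Li, Nie and Wu \cite{LNW} characterized well-posedness under a strong regularity condition. Li, Wang and Wu \cite{LWW} removed that condition and allowed rectangular coefficients and Poisson noise, using generalized Wong sequences \cite{Wong,IKQS}. Their paper concerns finite horizons and has no Markov switching. We know of no necessary and sufficient stability criterion for (\ref{eq:intro}) that is free of structural assumptions.

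This paper gives such criteria, for rectangular coefficients and any finite number of noise sources.
\begin{enumerate}
\item Theorems 1 and 4 characterize mean square stability, meaning uniqueness and decay of all solutions, by a strict LMI in the original coefficients. The LMI contains a scalar $\gamma$ and is exact for every $\gamma$ above an explicit threshold that depends on the system. An exact parameter-free system of LMIs, some of them non-strict, and an exact eigenvalue test are also given. In discrete time the noise is assumed independent.
\item Theorems 2 and 5 characterize mean square admissibility without (\ref{eq:rankass}). They yield the converses of Theorems 3 and 6 of \cite{ZZ}.
\item Theorem 3 determines the complexity of the continuous-time problems for rational data. Admissibility is decidable in polynomial time, and stability is polynomial-time equivalent to the problem PosSLP of \cite{ABKM}.
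\end{enumerate}

Several of our tools are borrowed. Lemma 1 adapts the consistency space argument of \cite{LWW} to switching. Lemma 2 combines Lyapunov theory on a consistency space \cite{Owens} with the standard positive operator approach to mean square stability \cite{Damm}. The multiplier in our strict LMI is modeled on the finite frequency multiplier of \cite{IH}, and the parameter-free system resembles the extended dual of \cite{Ramana}. The main new step is Lemma 5, which shows that both instability and non-uniqueness produce a positive semidefinite eigenmatrix obeying an explicit bound.

Notations: $S_n^N$: the $N$-tuples of real symmetric $n\times n$ matrices, with $\langle X,X'\rangle=\sum_i\tr(X_iX_i')$; inequalities and products of tuples are componentwise, so that $EXE^T=(EX_iE^T)_i$; $I$: the identity matrix, or the tuple of identity matrices; $E^+$: the Moore--Penrose inverse; $\im$, $\ker$: range and kernel; $\|\cdot\|$: the Euclidean or spectral norm; $\mathbb E$: expectation; $\chi$: indicator function. An operator is Hurwitz if all its eigenvalues have negative real part. This includes the operator on the zero space.

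\section{Preliminaries}

Let $E,A_i,C_{i\alpha}\in R^{m\times n}$ be arbitrary, where $i\in S=\{1,\dots,N\}$ and $\alpha=1,\dots,d$. We study
\begin{equation}\label{eq:sys}
d(Ex(t))=A_{r_t}x(t)\,dt+\sum_{\alpha=1}^d C_{r_t\alpha}x(t)\,dw_\alpha(t).
\end{equation}
Here $w$ is a standard $d$-dimensional Wiener process and $r_t$ is an independent right continuous Markov chain on $S$ with generator $(\pi_{ij})$. The initial mode $r_0$ is any element of $S$, and the filtration is the augmented one generated by $(w,r)$. A {\em solution} is an adapted process $x$, right continuous with left limits, that satisfies the integral form of (\ref{eq:sys}). Thus $Ex$ is continuous. No moment condition is imposed.

{\bf Definition 1:} System (\ref{eq:sys}) is impulse free if, for every $r_0\in S$ and $y_0\in\im E$, it has a solution with $Ex(0)=y_0$.

{\bf Definition 2:} System (\ref{eq:sys}) is mean square stable if, for every $r_0\in S$, each solution is uniquely determined by $Ex(0)$ and satisfies $\lim_{t\to\infty}\mathbb E\|x(t)\|^2=0$.

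{\bf Definition 3:} System (\ref{eq:sys}) is mean square admissible if it is impulse free and mean square stable.

For $P,Q\in S_m^N$ define
\begin{align}
\cL_i(P)&=A_i^TP_iE+E^TP_iA_i+\sum_\alpha C_{i\alpha}^TP_iC_{i\alpha}+\sum_{j}\pi_{ij}E^TP_jE,\label{eq:L}\\
\cT_i(Q)&=A_i^TQ_iA_i+\sum_\alpha C_{i\alpha}^TQ_iC_{i\alpha}+\sum_{j\ne i}\pi_{ij}E^TQ_jE.\label{eq:T}
\end{align}
The operator $\cT$ preserves the semidefinite order. The adjoints, acting on $X\in S_n^N$, are
\begin{align*}
\cL_j^*(X)&=A_jX_jE^T+EX_jA_j^T+\pi_{jj}EX_jE^T+\cW_j(X),\\
\cT_j^*(X)&=A_jX_jA_j^T+\cW_j(X),
\end{align*}
where $\cW_j(X)=\sum_\alpha C_{j\alpha}X_jC_{j\alpha}^T+\sum_{i\ne j}\pi_{ij}EX_iE^T$.

The hidden constraints are generated by the recursion
\begin{equation}\label{eq:wong}
\Theta^0=0,\qquad V_i^l=\ker\cT_i(\Theta^l),\qquad
\Theta_i^{l+1}=\mbox{orthogonal projector onto }(EV_i^l)^\perp .
\end{equation}
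We have $\Theta_i^1=I-EE^+$, and $\Theta^l\le\Theta^{l+1}$ by induction. Since $\sum_i\dim\ker\Theta_i^1=N\rank E$, the sequence is constant from the index
$$\nu_0=N\rank E+1$$
on. Put $V_i=V_i^{\nu_0}$ and $Y_i=EV_i=\ker\Theta_i^{\nu_0}$. By (\ref{eq:T}),
\begin{equation}\label{eq:inv}
A_iV_i\subset Y_i,\qquad C_{i\alpha}V_i\subset Y_i,\qquad Y_i\subset Y_j\ \mbox{ whenever }\pi_{ij}>0 .
\end{equation}
Let $L_i\in R^{n\times m}$ vanish on $Y_i^\perp$ and send $y\in Y_i$ to the shortest $x\in V_i$ with $Ex=y$. Set
\begin{equation}\label{eq:b}
b=\max_i\|L_i^T\cT_i(I)L_i\| .
\end{equation}

{\bf Lemma 1:} (i) Every solution satisfies $x(t)\in V_{r_t}$ for all $t$, almost surely.

(ii) For every $i\in S$ and $\xi\in V_i$ there is a solution with $r_0=i$ and $x(0)=\xi$.

(iii) Solutions are determined by $(r_0,Ex(0))$ if and only if
\begin{equation}\label{eq:U}
V_i\cap\ker E=\{0\}\qquad\mbox{for all } i\in S .
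\end{equation}

{\bf Proof:} (i) Let $y=Ex$. Suppose that $\Theta^l_{r_t}y(t)=0$ for all $t$, which is true for $l=0$.

The continuous semimartingale $\Theta_j^ly$ vanishes on each interval on which $r_t=j$. Its quadratic variation is constant there, so $\Theta_j^lC_{j\alpha}x=0$ almost everywhere on that interval. Its martingale part is then constant there, and hence $\Theta_j^lA_jx=0$ almost everywhere on the interval.

Next, the predictable process $\chi_{\{\Theta_j^ly(t)\ne0\}}$ vanishes at every jump of $r$ into $j$. These jumps have intensity $\pi_{r_tj}\chi_{\{r_t\ne j\}}$, so
$$\mathbb E\int_0^\infty\chi_{\{\Theta_j^ly(t)\ne0\}}\,\pi_{r_tj}\,\chi_{\{r_t\ne j\}}\,dt=0 .$$
Together these facts give $x(t)^T\cT_{r_t}(\Theta^l)x(t)=0$ for almost every $t$. By right continuity, $x(t)\in V^l_{r_t}$ for all $t$. Thus $\Theta^{l+1}_{r_t}y(t)=0$, and the induction continues.

(ii) Put $v_i=\xi-L_iE\xi\in V_i\cap\ker E$ and $v_j=0$ for $j\ne i$. The ordinary switching equation
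\begin{equation}\label{eq:red}
dy=A_{r_t}x\,dt+\sum_\alpha C_{r_t\alpha}x\,dw_\alpha,\qquad x=L_{r_t}y+v_{r_t},\qquad y(0)=E\xi,
\end{equation}
has a unique solution \cite{MaoYuan}. Applying (\ref{eq:inv}) on successive sojourn intervals gives $y(t)\in Y_{r_t}$. Hence $Ex=y$, and $x$ solves (\ref{eq:sys}).

(iii) Under (\ref{eq:U}), part (i) gives $x=L_{r_t}Ex$, so $Ex$ is the unique solution of (\ref{eq:red}) with $v=0$. If (\ref{eq:U}) fails, part (ii) gives a nonzero solution with $Ex(0)=0$. \done

Let $\cS=\{\Sigma\in S_m^N:\im\Sigma_i\subset Y_i\mbox{ for all }i\}$ and $\cS_+=\{\Sigma\in\cS:\Sigma\ge0\}$. For $\Sigma\in\cS$ we have $EL\Sigma=\Sigma$. By (\ref{eq:inv}), the operator
\begin{equation}\label{eq:M}
\cM\Sigma=\cL^*(L\Sigma L^T)
\end{equation}
maps $\cS$ into itself.

{\bf Lemma 2:} (i) System (\ref{eq:sys}) is mean square stable if and only if (\ref{eq:U}) holds and $\cM$ is Hurwitz. The decay is then exponential.

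(ii) If $\cM$ is Hurwitz, then $-\cM^{-1}\cS_+\subset\cS_+$. Otherwise $\cM\Sigma=\lambda\Sigma$ for some $\lambda\ge0$ and some nonzero $\Sigma\in\cS_+$.

(iii) If the system is mean square stable, there is $P>0$ in $S_m^N$ such that each $\cL_i(P)$ is negative definite on $V_i$.

{\bf Proof:} For (\ref{eq:red}) with $v=0$, the generalized It\^o formula \cite{MaoYuan} shows that the moments $\Sigma_j(t)=\mathbb E[y(t)y(t)^T\chi_{\{r_t=j\}}]$ satisfy $\dot\Sigma=\cM\Sigma$. The possible values of $\Sigma(0)$ generate the cone $\cS_+$, which spans $\cS$. Hence $e^{t\cM}\cS_+\subset\cS_+$ for $t\geq 0$. Since $x=L_{r_t}y$, $y=Ex$ and $\mathbb E\|y(t)\|^2=\langle I,\Sigma(t)\rangle$, Lemma 1 gives (i).

The first claim in (ii) follows from $-\cM^{-1}=\int_0^\infty e^{t\cM}dt$. The second follows from the Perron--Frobenius theorem of \cite{SV}: if $e^{t\cM}$ preserves a closed, pointed, solid convex cone for all $t\ge0$, then the largest real part of the eigenvalues of $\cM$ is an eigenvalue with an eigenvector in the cone.

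For (iii), define $\hat P\in\cS$ by $\langle\hat P,\Sigma\rangle=\int_0^\infty\langle I,e^{t\cM}\Sigma\rangle dt$ for $\Sigma\in\cS$. Then $\hat P_i$ is positive definite on $Y_i$. So $P=\hat P+\Theta^{\nu_0}>0$, and $\langle P,\cM\Sigma\rangle=-\langle I,\Sigma\rangle$ on $\cS$. For $x\in V_i$, take $\Sigma_i=Exx^TE^T$ and all other components zero. By (\ref{eq:U}), $x=L_iEx$, and therefore $x^T\cL_i(P)x=-\|Ex\|^2<0$ if $x\ne0$. \done

{\bf Lemma 3} (Finsler's lemma){\bf :} If $H\ge0$ and a symmetric matrix $G$ is negative definite on $\ker H$, then $G<\tau H$ for all sufficiently large $\tau$.

The point of the next estimate is that its constant does not depend on the conditioning of $\Sigma$.

{\bf Lemma 4:} Let $M,\Sigma,W\in R^{m\times m}$ satisfy $\Sigma\ge0$, $W\ge0$, $\rank\Sigma\le n$, $\|M\|\le a$ and
$$M\Sigma+\Sigma M^T+W=c\,\Sigma$$
for some $c\ge0$. Then $M\Sigma M^T+W\le(\beta^2+\beta)\Sigma$, where $\beta=n(c+2a)$.

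{\bf Proof:} If $\Sigma z=0$, the equation gives successively $z^TWz=0$, $Wz=0$ and $\Sigma M^Tz=0$. So $\im\Sigma$ is invariant under $M$ and contains $\im W$. We may assume $\Sigma\ne0$ and write $\Sigma=GG^T$, where $G$ has at most $n$ columns, all independent. Then $MG=GK$ and $W=GDG^T$ for some $K$ and some $D\ge0$, and
$$K+K^T=cI-D .$$
Every eigenvalue of $K$ is an eigenvalue of $M$. Thus $|\tr K|\le na$ and $|\tr K^2|\le na^2$. It follows that $\tr D\le\beta$, so $D\le\beta I$ and $\tr D^2\le\beta^2$. Moreover,
$$\tr(KK^T)=\tfrac12\tr\big[(cI-D)^2\big]-\tr K^2\le\tfrac12(nc^2+\beta^2)+na^2\le\beta^2 .$$
Hence $KK^T+D\le(\beta^2+\beta)I$. Multiply by $G$ on the left and by $G^T$ on the right. \done

\section{Stability of continuous-time systems}

We first characterize stability, then admissibility, and finally compare the complexity of the two properties. With $b$ as in (\ref{eq:b}), put
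\begin{equation}\label{eq:g0}
\mu=1+b+\max_i|\pi_{ii}|,\qquad \gamma_0=6n^2\mu^2 .
\end{equation}

{\bf Lemma 5:} If the system is not mean square stable, there are $\lambda\ge0$ and a nonzero $X\ge0$ in $S_n^N$ such that
\begin{equation}\label{eq:cert}
\cL^*(X)=\lambda EXE^T,\qquad \cT^*(X)\le\gamma_0EXE^T .
\end{equation}

{\bf Proof:} We construct $X=X^0+L\Sigma L^T$ with $X^0\ge0$ and $\Sigma\in\cS_+$. By Lemma 2(i) there are two cases.

{\em Case 1: $\cM$ is not Hurwitz.} Take $\lambda$ and $\Sigma$ from Lemma 2(ii), and $X^0=0$. The equality in (\ref{eq:cert}) holds. Taking traces and using $\sum_j\pi_{ij}=0$, we get
$$\lambda\langle I,\Sigma\rangle=\sum_j\tr\Big(2A_jL_j\Sigma_j+\sum_\alpha C_{j\alpha}X_jC_{j\alpha}^T\Big)\le(1+b)\langle I,\Sigma\rangle,$$
because $2\tr(A_jL_j\Sigma_j)\le\tr\Sigma_j+\tr(A_jX_jA_j^T)$. So $\lambda\le1+b$.

{\em Case 2: $\cM$ is Hurwitz and $V_i\cap\ker E\ne\{0\}$ for some $i$.} Then $\dim V_i>\dim Y_i$, and $A_i+\frac12\pi_{ii}E$ maps $V_i$ into $Y_i$. Choose a nonzero $\xi\in V_i$ with $A_i\xi=-\frac12\pi_{ii}E\xi$. Let $X_i^0=\xi\xi^T$ and $X_j^0=0$ for $j\ne i$. For all $j$,
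\begin{equation}\label{eq:X0}
A_jX_j^0E^T+EX_j^0A_j^T+\pi_{jj}EX_j^0E^T=0,\qquad A_jX_j^0A_j^T=\tfrac14\pi_{jj}^2EX_j^0E^T .
\end{equation}
Thus $\cL^*(X^0)=\cW(X^0)$, which lies in $\cS_+$ by (\ref{eq:inv}). Put $\Sigma=-\cM^{-1}\cW(X^0)\in\cS_+$. Then $X\ne0$ and $\cL^*(X)=0$, so we take $\lambda=0$.

In both cases (\ref{eq:X0}) holds, and the equality in (\ref{eq:cert}) becomes
$$(A_jL_j)\Sigma_j+\Sigma_j(A_jL_j)^T+\cW_j(X)=(\lambda-\pi_{jj})\Sigma_j .$$
Apply Lemma 4 with $c=\lambda-\pi_{jj}\in[0,\mu]$ and $a=\sqrt b\le\mu/2$. Then $\beta\le2n\mu$ and $\beta^2+\beta\le\gamma_0$. Using (\ref{eq:X0}) once more,
$$\cT_j^*(X)\le A_jX_j^0A_j^T+\gamma_0\Sigma_j\le\gamma_0(EX_j^0E^T+\Sigma_j)=\gamma_0EX_jE^T .$$
This is the inequality in (\ref{eq:cert}). \done

{\bf Theorem 1:} For arbitrary coefficients in (\ref{eq:sys}), the following statements are equivalent.

(i) The system is mean square stable.

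(ii) For every $\gamma>0$ there are $P>0$ and $Q>0$ in $S_m^N$ such that
\begin{equation}\label{eq:main}
\cL_i(P)+\gamma E^TQ_iE-\cT_i(Q)<0,\qquad i\in S .
\end{equation}

(iii) Such $P$ and $Q$ exist for one value $\gamma\ge\gamma_0$, with $\gamma_0$ given by (\ref{eq:g0}).

(iv) For some $\nu\ge1$ there are $P>0$ and $Z^1,\dots,Z^\nu\ge0$ in $S_m^N$ such that, with $Z^0=0$,
\begin{equation}\label{eq:chain}
E^TZ_i^lE\le\cT_i(Z^{l-1})\quad(1\le l\le\nu),\qquad \cL_i(P)<\cT_i(Z^\nu),\qquad i\in S .
\end{equation}

(v) There is no pair consisting of $\lambda\ge0$ and a nonzero $X\ge0$ in $S_n^N$ such that
\begin{equation}\label{eq:eig}
\cL_i^*(X)=\lambda EX_iE^T,\qquad \im(A_iX_i)\subset\im(EX_i),\qquad i\in S .
\end{equation}

In (iv) one may always take $\nu=N\rank E+1$.

{\bf Proof:} (i)$\Rightarrow$(iv). By (\ref{eq:wong}), $E^T\Theta_i^lE$ vanishes on $\ker\cT_i(\Theta^{l-1})$. Starting from $c_0=1$, we can therefore choose $c_1,\dots,c_{\nu_0}>0$ successively so that
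$$c_lE^T\Theta_i^lE\le c_{l-1}\cT_i(\Theta^{l-1}),\qquad i\in S .$$
For every $\tau>0$, the tuples $Z^l=\tau c_l\Theta^l$ satisfy the non-strict inequalities in (\ref{eq:chain}) with $\nu=\nu_0$. Take $P$ from Lemma 2(iii). Since $\ker\cT_i(\Theta^{\nu_0})=V_i$, Lemma 3 gives the strict inequality for large $\tau$.

(iv)$\Rightarrow$(ii). Let $Q=\sum_{l=1}^\nu\gamma^{\nu-l}Z^l\ge0$. Then
$$\gamma E^TQ_iE\le\sum_{l=1}^\nu\gamma^{\nu-l+1}\cT_i(Z^{l-1})=\cT_i(Q)-\cT_i(Z^\nu)<\cT_i(Q)-\cL_i(P).$$
This is (\ref{eq:main}). It remains true when $Q$ is replaced by $Q+\varepsilon I$ with $\varepsilon>0$ small.

(ii)$\Rightarrow$(iii) is immediate.

(iii)$\Rightarrow$(i). Pairing (\ref{eq:main}) with any nonzero $X\ge0$ gives
\begin{equation}\label{eq:pair}
\langle P,\cL^*(X)\rangle+\langle Q,\gamma EXE^T-\cT^*(X)\rangle<0 .
\end{equation}
If (i) failed, both terms would be nonnegative for the $X$ of Lemma 5.

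(ii)$\Rightarrow$(v). Suppose that $\lambda$ and $X$ satisfy (\ref{eq:eig}). If $EX_jE^Tz=0$, then $z^TEX_j=0$, and the range condition gives $z^TA_jX_j=0$. The equality in (\ref{eq:eig}) gives $z^T\cW_j(X)z=0$. Hence $\cT_j^*(X)z=0$. It follows that $\cT^*(X)\le\gamma EXE^T$ for some $\gamma>0$, which contradicts (\ref{eq:pair}).

(v)$\Rightarrow$(i). If (i) fails, the $X$ of Lemma 5 satisfies $A_jX_jA_j^T\le\gamma_0EX_jE^T$. This implies the range condition, so (\ref{eq:eig}) holds. \done

{\bf Remark 1:} Inequality (\ref{eq:main}) has size $n\times n$ in each mode, whatever the index. The subspaces $V_i$ enter only through the threshold $\gamma_0$, and conditions (ii), (iv) and (v) do not involve them at all. Some dependence of the threshold on the system is unavoidable. The system $\dot x_2=x_1$, $0=x_2-\varepsilon x_1$ is stable for $\varepsilon=0$, but has the eigenvalue $1/\varepsilon$ for $\varepsilon>0$. So the stable systems do not form an open set, even for fixed $E$. No fixed strict LMI whose coefficients are continuous in the data can therefore characterize them.

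{\bf Remark 2:} Condition (v) is an exact counterpart of Theorem 1 of \cite{ZZ}. That theorem asks the deterministic singular system for the second moments to be admissible, and in particular regular. If $E$ is singular and (\ref{eq:rankass}) holds, this never happens. Indeed, take $z\ne0$ with $z^TE=0$. Then $z^TC_i=0$, and multiplying the moment equations by $z^T$ and $z$ gives $0=0$. Restricting attention to positive semidefinite eigenmatrices removes the need for regularity.

For admissibility no parameter is needed. Let
\begin{equation}\label{eq:H}
H_i=\cT_i(\Theta^1)=A_i^T(I-EE^+)A_i+\sum_\alpha C_{i\alpha}^T(I-EE^+)C_{i\alpha}.
\end{equation}

{\bf Theorem 2:} System (\ref{eq:sys}) is mean square admissible if and only if there is $P>0$ in $S_m^N$ such that
\begin{equation}\label{eq:adm}
\rank H_i=n-\rank E,\qquad \cL_i(P)<H_i,\qquad i\in S .
\end{equation}

{\bf Proof:} By Lemma 1, the system is impulse free exactly when $Y_i=\im E$ for all $i$. By (\ref{eq:wong}), this is equivalent to $\Theta^2=\Theta^1$, that is, to $E(\ker H_i)=\im E$ for all $i$. In that case $V_i=\ker H_i$.

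Suppose the system is admissible. By (\ref{eq:U}), $E$ maps $\ker H_i$ bijectively onto $\im E$, which gives the rank equality. Lemmas 2(iii) and 3 give $\cL_i(P)<\tau H_i$ for some $\tau>0$. Replace $P$ by $P/\tau$.

Conversely, the LMI in (\ref{eq:adm}) is (\ref{eq:chain}) with $\nu=1$ and $Z^1=\Theta^1$, so the system is stable. If $Ex=0$, then $x^T\cL_i(P)x\ge0$. Hence the LMI forces $\ker E\cap\ker H_i=\{0\}$. The rank equality now gives $E(\ker H_i)=\im E$. \done

{\bf Corollary 1:} Let $m=n$ and $d=1$, and assume (\ref{eq:rankass}). Let the columns of $F$ be a basis of $\ker E^T$. Then the system is mean square admissible if and only if there are $P_i>0$ and matrices $K_i$ such that, for all $i$,
\begin{multline}\label{eq:ZZ}
A_i^T(P_iE+FK_i)+(P_iE+FK_i)^TA_i\\
+\sum_j\pi_{ij}E^TP_jE+C_i^T(E^+)^TE^TP_iEE^+C_i<0 .
\end{multline}

{\bf Proof:} By (\ref{eq:rankass}), $EE^+C_i=C_i$ and $H_i=A_i^TF(F^TF)^{-1}F^TA_i$. With $K_i=-\frac12(F^TF)^{-1}F^TA_i$, the left side of (\ref{eq:ZZ}) equals $\cL_i(P)-H_i$. This proves necessity.

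Conversely, (\ref{eq:ZZ}) makes $\cL_i(P)$ negative definite on $\ker(F^TA_i)=\ker H_i$. Lemma 3 and a rescaling of $P$ give the LMI in (\ref{eq:adm}). As above, $E$ is then injective on $\ker H_i$. Since $F^TA_i$ has $n-\rank E$ rows, the rank equality follows. \done

{\bf Remark 3:} Inequality (\ref{eq:ZZ}) is the sufficient condition of \cite[Theorem 3]{ZZ}. In that paper, impulse freeness is defined through normal forms of $(E,A_i,C_i)$. In each of those forms, $E$ maps $\ker H_i$ bijectively onto $\im E$. So admissibility in the sense of \cite{ZZ} implies Definition 3, and the necessity in Corollary 1 holds for either definition.

We now show that higher index changes the computational nature of the problem. PosSLP is the problem of deciding whether a given circuit with operations $+,-,\times$ and constant $1$ computes a positive integer. No polynomial-time algorithm for it is known. By \cite{ABKM}, a decision problem with rational input that can be solved with polynomially many exact arithmetic operations and comparisons, using only rational constants, can be solved in polynomial time with a PosSLP oracle. Circuits were encoded in semidefinite programs in \cite{TV}. Here we encode them in hidden constraints.

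{\bf Theorem 3:} For rational data, mean square admissibility of (\ref{eq:sys}) is decidable in polynomial time. Deciding mean square stability is polynomial-time Turing equivalent to PosSLP. It is PosSLP-hard already for $N=d=1$, $m=n$ and matrix entries in $\{0,1,-1\}$.

{\bf Proof:} The $\nu_0$ steps of (\ref{eq:wong}), the test (\ref{eq:U}), the construction of $\cM$ and the Routh--Hurwitz test take polynomially many arithmetic operations and comparisons. By Lemma 2(i), stability reduces to PosSLP. For admissibility, one checks $E(\ker H_i)=\im E$ and then uses $V_i=\ker H_i$. Only a bounded number of nested kernel, inverse and determinant computations occur, so the bit complexity is polynomial.

For hardness, take a circuit in which every gate feeds into the output. We may assume that each gate is used at most twice, since a value can be copied by multiplying it by a new constant gate $1$. Let $a_g$ be the value of gate $g$, and let $a$ be the output value.

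Give each gate two unknowns $y_g=(u_g,v_g)$ and each operation gate a third unknown $q_g$. Add two more unknowns $z$ and $s$. An operation gate $g$ with inputs $h,h'$ sends the vector $(u_g,q_g)$ to $h$. To $h'$ it sends
$$(q_g,v_g)\ \mbox{ if } g=h\times h',\qquad (u_g,\pm(v_g-q_g))\ \mbox{ if } g=h\pm h' .$$
The vector $(z,s)$ is sent to the output gate. Each gate $g$ receives at most two vectors. Call them $\eta_g$ and $\eta_g'$, a missing one being zero. Consider the system
\begin{equation}\label{eq:circ}
\begin{aligned}
dy_g&=(-y_g+\eta_g)\,dt+\eta_g'\,dw &&\mbox{for every gate},\\
0&=(v_g-u_g)\,dt &&\mbox{for every constant gate},\\
dz&=-s\,dt .
\end{aligned}
\end{equation}
With $k$ operation gates and $k'$ constant gates, there are $3k+2k'+2$ unknowns and $2k+3k'+1$ equations. The circuit is connected and has $2k$ edges, so $k'\le k+1$. Adding zero rows therefore makes the system square.

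We claim that the limit space $V$ of (\ref{eq:wong}) is defined by the relations
\begin{equation}\label{eq:rel}
v_g=a_gu_g,\qquad q_g=a_hu_g,\qquad s=az,
\end{equation}
where $h$ is the first input of $g$. Let $\ell_g$ be the line spanned by $(1,a_g)$. By (\ref{eq:inv}), $y_g\in\ell_g$ on $V$ for each constant gate. If $y_h\in\ell_h$ on $V$, then the $h$-block of every vector in $EV$ lies in $\ell_h$, and (\ref{eq:inv}) gives $\eta_h,\eta_h'\in\ell_h$ on $V$. Applied to both inputs of $g$, this yields the first two relations in (\ref{eq:rel}). Induction along the circuit, ending with the output gate, proves all of (\ref{eq:rel}) on $V$. Conversely, the drift and diffusion matrices map the subspace $V'$ defined by (\ref{eq:rel}) into $EV'$. Induction in (\ref{eq:wong}) gives $V'\subset V^l$ for all $l$, which proves the claim.

In particular, (\ref{eq:U}) holds. On $V$ the system reads $dz=-az\,dt$ and $du_g=(-u_g+f_g)\,dt+f_g'\,dw$, where $f_g,f_g'$ are linear in $z$ and in the variables $u$ of later gates. Thus
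$$\frac{d}{dt}\mathbb E u_g^2\le-\mathbb E u_g^2+\mathbb E f_g^2+\mathbb E (f_g')^2 .$$
If $a>0$, backward induction along the circuit shows that all second moments tend to zero. If $a\le0$, a solution with $z(0)=1$ does not decay. So (\ref{eq:circ}) is stable exactly when $a>0$. \done

{\bf Remark 4:} For $N=d=1$, the spaces $V^l$ form the first generalized Wong sequence of the matrix spaces ${\rm span}\{E\}$ and ${\rm span}\{A,C\}$. In \cite[after Proposition 8]{IKQS} it was left unsettled whether such sequences have rational bases of polynomial bit length. In general they do not. Repeated squaring in (\ref{eq:circ}) gives matrices of size $O(k)$ with $s=2^{2^k}z$ on $V$. Every rational basis of $V$ then has an entry with at least $2^{k-1}$ bits.

\section{Stability of discrete-time systems}

With arbitrary $E,A_i,C_{i\alpha}\in R^{m\times n}$, consider
\begin{equation}\label{eq:dsys}
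Ex(k+1)=A_{r_k}x(k)+\sum_{\alpha=1}^dC_{r_k\alpha}x(k)w_\alpha(k).
\end{equation}
The chain $r_k$ has transition probabilities $p_{ij}$. The vectors $w(k)$ have mean zero and identity covariance, and are independent of each other and of the chain. (Only uncorrelatedness is stated in \cite{ZZ}. We use independence to compute conditional second moments.) A solution is a sequence satisfying (\ref{eq:dsys}) in which $x(k)$ is measurable with respect to $\mathcal F_k=\sigma(r_0,\dots,r_k,w(0),\dots,w(k-1))$.

{\bf Definition 4:} System (\ref{eq:dsys}) is causal if it has the property in Definition 1, and mean square stable if it has the property in Definition 2. It is mean square admissible if it has both.

In this section, (\ref{eq:L}) and (\ref{eq:T}) are replaced by
\begin{equation}\label{eq:dops}
\cT_i(Q)=\sum_jp_{ij}\Big(A_i^TQ_jA_i+\sum_\alpha C_{i\alpha}^TQ_jC_{i\alpha}\Big),\qquad \cL_i(P)=\cT_i(P)-E^TP_iE .
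\end{equation}
Thus $\cT_j^*(X)=\sum_ip_{ij}(A_iX_iA_i^T+\sum_\alpha C_{i\alpha}X_iC_{i\alpha}^T)$. The objects $\Theta^l$, $V_i$, $Y_i$, $L_i$, $b$, $\cS$ and $\cM$ are defined from these operators as in Section II, and (\ref{eq:H}) remains valid. Relations (\ref{eq:inv}) become
\begin{equation}\label{eq:dinv}
A_iV_i\subset Y_j,\qquad C_{i\alpha}V_i\subset Y_j\qquad\mbox{whenever } p_{ij}>0 .
\end{equation}

{\bf Lemma 6:} Lemmas 1, 2 and 5 hold for (\ref{eq:dsys}), with $\gamma_0=\max\{1,b\}$.

{\bf Proof:} If $\Theta^l_{r_k}Ex(k)=0$ for all $k$, then independence gives
$$0=\mathbb E\big[\|\Theta^l_{r_{k+1}}Ex(k+1)\|^2\,\big|\,\mathcal F_k\big]=x(k)^T\cT_{r_k}(\Theta^l)x(k).$$
So $x(k)\in V^l_{r_k}$, and Lemma 1(i) follows by induction. Given $x(0)\in V_{r_0}$, define $x(k+1)$ by applying $L_{r_{k+1}}$ to the right side of (\ref{eq:dsys}). By (\ref{eq:dinv}) this is a solution. Parts (ii) and (iii) of Lemma 1 follow.

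When $x=L_{r_k}Ex$, the second moments of $Ex$ satisfy $\Sigma(k+1)=\cN\Sigma(k)$, where $\cN\Sigma=\cT^*(L\Sigma L^T)=\cM\Sigma+\Sigma$. The operator $\cN$ preserves $\cS_+$, and so does $e^{t\cM}=e^{-t}e^{t\cN}$. By the Perron--Frobenius theorem for cones, the spectral radius of $\cN$ is an eigenvalue of $\cN$. It is therefore less than one exactly when $\cM$ is Hurwitz. The rest of the proof of Lemma 2 is unchanged.

For Lemma 5, note that $\cL^*(X)=\lambda EXE^T$ means $\cT^*(X)=(1+\lambda)EXE^T$. If $\cM$ is not Hurwitz, take $X=L\Sigma L^T$ with $\Sigma$ from Lemma 2(ii). Taking traces gives $1+\lambda\le b$. Otherwise, choose a nonzero $\xi\in V_i\cap\ker E$ for some $i$. Let $X_i^0=\xi\xi^T$ and $X_j^0=0$ for $j\ne i$. Then $\cL^*(X^0)=\cT^*(X^0)\in\cS_+$ by (\ref{eq:dinv}). With $\Sigma=-\cM^{-1}\cT^*(X^0)$, the tuple $X=X^0+L\Sigma L^T$ satisfies (\ref{eq:cert}) with $\lambda=0$. \done

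In discrete time, one indefinite matrix per mode suffices.

{\bf Theorem 4:} For arbitrary coefficients in (\ref{eq:dsys}), the following statements are equivalent.

(i) The system is mean square stable.

(ii) For every $\gamma\ge1$ there is $U\in S_m^N$ such that
\begin{equation}\label{eq:dmain}
\cT_i(U)<E^TU_iE,\qquad \cT_i(U)<\gamma E^TU_iE,\qquad i\in S .
\end{equation}

(iii) Such $U$ exists for one value $\gamma\ge\max\{1,b\}$.

(iv) Condition (iv) of Theorem 1 holds for the operators (\ref{eq:dops}).

(v) There is no pair consisting of $\kappa\ge1$ and a nonzero $X\ge0$ such that $\cT^*(X)=\kappa EXE^T$.

In (iv) one may always take $\nu=N\rank E+1$.

{\bf Proof:} By Lemma 6, the proof of Theorem 1 shows that (i) implies (iv) with $\nu=\nu_0$, and that (iv) implies (\ref{eq:main}) for every $\gamma$. With $U=P-Q$, inequality (\ref{eq:main}) reads $\cT_i(U)<E^T(P_i-\gamma Q_i)E$. For $\gamma\ge1$ we have $P-\gamma Q\le U$ and $P-\gamma Q\le\gamma U$. So (iv) implies (ii), and (ii) implies (iii).

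By convexity, (\ref{eq:dmain}) gives $\cT(U)<\kappa E^TUE$ for all $\kappa\in[1,\gamma]$. Pairing with $X$ excludes every pair in (v) with $\kappa\le\gamma$. Thus (ii) implies (v). If (i) fails, Lemma 6 provides such a pair with $\kappa\le\max\{1,b\}$. Hence each of (iii) and (v) implies (i). \done

{\bf Theorem 5:} System (\ref{eq:dsys}) is mean square admissible if and only if (\ref{eq:adm}) holds for some $P>0$, with $\cL$ given by (\ref{eq:dops}).

{\bf Proof:} We still have $x^T\cL_i(P)x\ge0$ when $Ex=0$. So the proof of Theorem 2 applies, with Lemma 6 and Theorem 4 in place of their continuous-time versions. \done

{\bf Remark 5:} Let $m=n$ and $d=1$. The LMI of \cite[Theorem 6]{ZZ}, with its free matrix set equal to $-(F^TF)^{-1}$, is exactly $\cL_i(P)<H_i$. It is therefore necessary for admissibility. Theorem 5 of \cite{ZZ} combines the first inequality in (\ref{eq:dmain}) with $E^TU_iE\ge0$. Theorem 4 replaces this sign condition by $E^TU_iE>\gamma^{-1}\cT_i(U)$, and this change is what admits higher index.

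\section{Examples}

{\bf Example 1:} We modify the oil catalytic cracking data of \cite{ZZ} so that, in the first mode, the constraint comes from the noise. Let $E=\diag(1,0)$, $\pi_{12}=0.6$, $\pi_{21}=0.5$ and
\begin{gather*}
A_1=\begin{bmatrix}-0.5&0.7\\0&0\end{bmatrix},\qquad
C_1=\sigma\begin{bmatrix}0.4&0.2\\0.4&0.5\end{bmatrix},\\
A_2=\begin{bmatrix}-0.2&0.1\\0.3&0.2\end{bmatrix},\qquad
C_2=\begin{bmatrix}0.3&0.2\\0&0\end{bmatrix}.
\end{gather*}
Here $\det(sE-A_1)\equiv0$, and (\ref{eq:rankass}) fails for $\sigma\ne0$. The rank equality in (\ref{eq:adm}) holds exactly when $\sigma\ne0$. The kernels of $H_1$ and $H_2$ are then spanned by $(1,-0.8)^T$ and $(1,-1.5)^T$. By Lemma 3, the LMI is feasible if and only if
$$(0.0576\sigma^2-2.72)\phi_1+0.6\phi_2<0,\qquad 0.5\phi_1-1.2\phi_2<0$$
for some $\phi_i=(P_i)_{11}>0$. By Theorem 2, the system is mean square admissible if and only if $0<\sigma^2<6175/144$.

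{\bf Example 2:} In (\ref{eq:dsys}), let $E=\diag(1,1,0)$, $C_i=\diag(\sigma,0,0)$ and
$$A_i=\begin{bmatrix}0&0&1\\-\delta_i&0&1\\0&1&0\end{bmatrix},\qquad \delta_1=1,\quad\delta_2=0,\qquad
(p_{ij})=\begin{bmatrix}0.4&0.6\\0.3&0.7\end{bmatrix}.$$
Both pencils have index two. Testing with the vector $(0,0,1)^T$ shows that the LMIs of \cite[Theorems 5 and 6]{ZZ} are infeasible for every $\sigma$. Recursion (\ref{eq:wong}) gives $V_i={\rm span}\{(1,0,\delta_i)^T\}$. So (\ref{eq:U}) holds, $b=1+\sigma^2$, and $\cN=(p_{ij})^T\diag(1+\sigma^2,\sigma^2)$.

The spectral radius of $\cN$ equals $0.4$ at $\sigma=0$ and increases with $\sigma^2$. Also, $\det(I-\cN)=0.6-\sigma^2+0.1\sigma^4$. Hence the system is mean square stable if and only if $\sigma^2<5-\sqrt{19}$. By Theorem 4, this is exactly the range in which (\ref{eq:dmain}) is feasible with $\gamma=1+\sigma^2$.

\section{Conclusion}

We have given necessary and sufficient LMI conditions for mean square stability and admissibility of singular stochastic Markov jump systems, in continuous time and, for independent noise, in discrete time. They need no assumption on regularity, index or the range of the diffusion matrices. The strict stability test involves a scalar that must reach a system-dependent threshold, while the admissibility test is parameter-free. For continuous-time systems with rational data, admissibility can be decided in polynomial time, and stability is polynomial-time equivalent to PosSLP.

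\end{document}
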